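\documentclass[12pt,a4paper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Nor}{\mathrm{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\title{Optimal ensembles of plug-in distributions\\ for multistep ahead predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
In multistep ahead predictions, the Bayesian predictive distribution improves on the plug-in distribution by a constant in Kullback--Leibler risk. We ask how much of this gap can be closed by mixing $K$ plug-in distributions with arbitrary data-dependent parameters and weights. For correctly specified regular models, we reduce the local asymptotic minimax excess risk to a problem on finite normal mixtures. With one parameter and a fixed ratio $c$ of future to present information, we show that the excess risk has the exact order
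\[
\sqrt K\left(\frac{\sqrt{1+2c}-1}{\sqrt{1+2c}+1}\right)^{2K},
\]
and we give an explicit ensemble of this order. With a fixed number $d$ of parameters, we determine the ensemble size needed for a small excess risk, asymptotically within a factor $2^d$. When the prediction horizon also grows, we bound the leading constant by sphere packing densities. These bounds coincide for $d=1$, $8$, and $24$.
\end{abstract}

\section{Introduction}

Consider predicting target variables $y^{(M)}$ with density $q(y^{(M)}|\theta)$ from independent data $x^{(N)}$ with density $p(x^{(N)}|\theta)$, where $\theta$ is an unknown $d$-dimensional parameter and $M$ is proportional to $N$. A predictive distribution $\hat q$ has the Kullback--Leibler risk
\[
R(\theta,\hat q)=\E_\theta\left[\log\frac{q(y^{(M)}|\theta)}{\hat q(y^{(M)};x^{(N)})}\right].
\]
Let $c_1,\ldots,c_d$ be the limiting eigenvalues of the Fisher information of the target variables relative to that of the data, and put $G=\mathrm{diag}(c_1,\ldots,c_d)$. For i.i.d.\ observations with $M=cN$, we have $G=cI$.

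\citet{YK15,YK17} expanded the risks of two predictive distributions in this setting. For a correctly specified model, the risk of the maximum likelihood plug-in distribution tends to $\frac12\mathrm{tr}\,G$. The risk of a Bayesian predictive distribution with a smooth prior tends to the smaller value $\frac12\log|I+G|$. For this reason they based their information criterion MSPIC on the Bayesian predictive distribution.

The Bayesian predictive distribution is a continuous mixture of plug-in distributions. Unless it has a closed form, it is usually replaced by a finite mixture
\begin{equation}\label{ens}
\hat q(y^{(M)};x^{(N)})=\sum_{k=1}^K \hat w_k(x^{(N)})\,q\bigl(y^{(M)}\big|\hat\theta_k(x^{(N)})\bigr),
\qquad \hat w_k\ge0,\quad\sum_k\hat w_k=1 .
\end{equation}
We call (\ref{ens}) an \emph{ensemble of size $K$}. The weights and parameters are arbitrary and may be randomized. Examples are averages over posterior draws, quadrature approximations of the posterior, and simulated versions of the bootstrap predictive distribution of \citet{Harris}.

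In this paper, we study how far the advantage of Bayesian prediction extends from one plug-in distribution to all ensembles. We show that the local asymptotic minimax risk of ensembles of size $K$ is $\frac12\log|I+G|+\cE_K(G)$, where the excess risk $\cE_K(G)$ depends on the model only through $G$. Put
\[
\tau(c)=\frac{\sqrt{1+2c}-1}{\sqrt{1+2c}+1},
\]
and let $K_\varepsilon(G)$ be the smallest $K$ with $\cE_K(G)\le\varepsilon$. Our main results are the following.
\begin{enumerate}
\item For $d=1$ and every fixed $c>0$, the excess risk lies between two constant multiples of $\sqrt K\,\tau(c)^{2K}$.
\item For fixed $d$ and $G$, and $\varepsilon\to0$, the size $K_\varepsilon(G)$ lies asymptotically between $2^{-d}$ and $1$ times $\log^d(1/\varepsilon)/\{d!\prod_i\log(1/\tau(c_i))\}$.
\item For $d=1,8,24$, if $\varepsilon\to0$ and $\min_ic_i\to\infty$ at arbitrary relative speeds, then
\[
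K_\varepsilon(G)\sim\frac{|G|^{1/2}\log^d(1/\varepsilon)}{8^{d/2}\,d!\,\Delta_d},
\]
where $\Delta_d$ is the optimal sphere packing density in $\RR^d$. In other fixed dimensions, we obtain lower and upper bounds of the same form.
\end{enumerate}

The closest earlier work concerns the approximation of a normal density by finite normal location mixtures. \citet{WV} met this problem, with the divergence in the opposite direction, in their study of Gaussian channels with $K$ input points. They used the Gauss--Hermite rule to bound the error by a multiple of $\{c/(1+c)\}^{2K}$. \citet{MWY} corrected the lower bound in that paper and determined the necessary number of components up to constant factors. For a one-dimensional normal mixing distribution, in their range of parameters, this number has order $\sqrt c\log(1/\varepsilon)$. This fixes the exponent of the error only up to a constant factor. To our knowledge, the exact exponent, the factor $\sqrt K$, and the constants in the third result are new. Our first result also gives the exact order in the channel problem (Corollary~\ref{cap}).

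Several ideas in the proofs come from numerical integration. Testing a rule against the square of a polynomial that vanishes at its nodes is classical; see \citet{Stroud}. Rescaled and reweighted Gauss--Hermite rules were used by \citet{KOG} for Gaussian kernels. The relation between sampling lattices and sphere packings goes back at least to \citet{PM}. Our packing lower bound is a local and approximate version of the linear programming bound for designs of \citet{DGS} and \citet{Yudin}.

Section 2 fixes the notations and assumptions. Section 3 identifies the minimax risk of ensembles, and Section 4 evaluates it. Section 5 gives numerical values, and Section 6 discusses what remains open. The theorems are proved in the appendix.

\section{Notations and Assumptions}

We write $|\cdot|$ for the determinant of a matrix, $\|\cdot\|$ for the Euclidean norm, and $D(\cdot\|\cdot)$ for the Kullback--Leibler divergence. We denote the density of $\Nor(0,\Sigma)$ by $\phi_\Sigma$ and put $\phi=\phi_I$.

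Fix an interior point $\theta_0$ of the parameter space $\Theta\subset\RR^d$, and put $\theta_{N,h}=\theta_0+h/\sqrt N$. We assume that the Fisher information matrices $g^{(p)}$ of the data and $g^{(q)}$ of the target variables at $\theta_0$, divided by $N$, have positive definite limits. After a linear change of the parameter, these limits are $G^{-1}$ and $I$, respectively.

The lower bound uses two conditions.
\begin{itemize}
\item[(A1)] There are statistics $X_N$ of the data such that, under $\theta_0$, $X_N\Rightarrow\Nor(0,G)$ and, for every $h$,
\[
\log\frac{p(x^{(N)}|\theta_{N,h})}{p(x^{(N)}|\theta_0)}=h^\top G^{-1}X_N-\tfrac12h^\top G^{-1}h+\mathrm o_P(1).
\]
\item[(A2)] There are statistics $Y_N$ of the target variables such that, under $\theta_{N,h_N}\in\Theta$, we have $Y_N\Rightarrow\Nor(h,I)$ if $h_N\to h$, and $\|Y_N\|\to\infty$ in probability if $\|h_N\|\to\infty$.
\end{itemize}
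Condition (A1) is local asymptotic normality. The natural choice of $Y_N$ is the rescaled maximum likelihood estimator based on $y^{(M)}$. For attainability, we add a third condition.
\begin{itemize}
\item[(A3)] We have $X_N=\sqrt N(\hat\theta-\theta_0)$ for an estimator $\hat\theta\in\Theta$. Under $\theta_0$,
\[
\log\frac{q(y^{(M)}|\theta_{N,h})}{q(y^{(M)}|\theta_0)}=h^\top Y_N-\tfrac12\|h\|^2+\mathrm o_P(1)
\]
uniformly on bounded sets of $h$. For all $h$ and $a$, the positive part of $\log\{q(y^{(M)}|\theta_{N,h})/q(y^{(M)}|\hat\theta+a/\sqrt N)\}$ is uniformly integrable under $\theta_{N,h}$.
\end{itemize}
A point $\hat\theta+a/\sqrt N$ outside $\Theta$ is understood to be replaced by $\hat\theta$.

Put $f=\phi_{I+G}$. For a finite nonnegative measure $\mu$ on $\RR^d$, put $f_\mu=\mu*\phi$ and
\[
\cH(\mu)=\int\bigl(\sqrt f-\sqrt{f_\mu}\bigr)^2,\qquad \cX(\mu)=\int\frac{(f_\mu-f)^2}{f}.
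\]
Then $\cH(\mu)\le\cX(\mu)$. If $\mu$ is a probability measure, we also have $\cH(\mu)\le D(f\|f_\mu)$ and $\cH(\mu)\le D(f_\mu\|f)\le\cX(\mu)$. We define
\[
\cE_K(G)=\inf\{D(f\|f_\mu):\mu\text{ is a probability measure with at most $K$ atoms}\}.
\]

We denote by $H_n$ the Hermite polynomials that are orthonormal under $\Nor(0,1)$ and have positive leading coefficients. The Gauss--Hermite rule $\gamma_K$ puts the mass $1/\sum_{j<K}H_j(u_k)^2$ at each zero $u_k$ of $H_K$. It agrees with $\Nor(0,1)$ on polynomials of degree less than $2K$. See \citet{Szego} for these polynomials and rules.

\section{The minimax risk of ensembles}

We first show that $\cE_K(G)$ is the price of restricting a predictive distribution to the form (\ref{ens}).

\begin{thm}\label{reduction}
Fix $K$. The infimum $\cE_K(G)$ is attained, and the following hold.
\begin{enumerate}
\item[(i)] Under (A1) and (A2), every sequence $\hat q_N$ of ensembles of size $K$ satisfies
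\[
\sup_{h}\limsup_{N\to\infty}R(\theta_{N,h},\hat q_N)\ge\tfrac12\log|I+G|+\cE_K(G).
\]
\item[(ii)] Let $\mu=\sum_{k\le K}w_k\delta_{a_k}$ be a probability measure, and let $\hat q_N=\sum_kw_k\,q(\cdot|\hat\theta+a_k/\sqrt N)$. Under (A1)--(A3), for every $h$,
\[
\lim_{N\to\infty}R(\theta_{N,h},\hat q_N)=\tfrac12\log|I+G|+D(f\|f_\mu).
\]
\item[(iii)] Consider normal linear regression with known variance and with present and future design matrices of full column rank. Let $G$ contain the eigenvalues of $g^{(p)-1}g^{(q)}$. For every $N$ and $M$, the minimax risk of ensembles of size $K$ over $\theta\in\RR^d$ equals $\frac12\log|I+G|+\cE_K(G)$.
\end{enumerate}
\end{thm}

\begin{rem}
We have $\cE_1(G)=\frac12\mathrm{tr}\,G-\frac12\log|I+G|$. This is the gap found by \citet{YK15} for a correctly specified model.

They also allow the truth to lie outside the submodel used for prediction. Consider the regression in (iii), and suppose that $g^{(q)}=cg^{(p)}$ in the full model. The present and future projections of the truth onto a linear submodel then coincide. Hence the same bias term is added to the risk of every mixture of members of that submodel. For a submodel of dimension $d_m$, the optimal ensemble in (ii) therefore exceeds the risk of the uniform-prior Bayesian predictive distribution by exactly $\cE_K(cI_{d_m})$. In this case, MSPIC is adapted to that ensemble by adding $2\cE_K(cI_{d_m})$.
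\end{rem}

\begin{rem}\label{MC}
In the setting of (iii), both posterior sampling under the uniform prior and the parametric bootstrap use equal weights and independent offsets $a_k\sim\Nor(0,G)$. Their excess risk is $\E\int(U-1-\log U)f$ with $U=f_\mu/f$. For each $y$, $U(y)$ is an average of $K$ independent variables with mean one and a variance $\sigma^2(y)$ satisfying $\int\sigma^2f=|I+G|-1$. By the central limit theorem and Fatou's lemma, the excess risk is at least $\{|I+G|-1-\mathrm o(1)\}/(2K)$. The next section shows that far smaller values are possible.
\end{rem}

\section{Optimal sizes of ensembles}

We begin with one parameter, so that $G=c$.

\begin{thm}\label{one}
For every $c>0$, there is a constant $C=C(c)$ such that, for all $K\ge1$,
\[
C^{-1}\sqrt K\,\tau(c)^{2K}\le\cE_K(c)\le C\sqrt K\,\tau(c)^{2K}.
\]
The upper bound holds for the atoms and weights
\begin{equation}\label{rule}
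a_k=\sqrt s\,u_k,\qquad w_k\propto\gamma_K(\{u_k\})\,e^{(1-s/c)u_k^2/2},\qquad s=\frac{c\sqrt{1+2c}}{1+c}.
\end{equation}
\end{thm}

\begin{rem}
The Gauss--Hermite rule for the limiting posterior distribution corresponds to $s=c$. The rule (\ref{rule}) draws the members closer to $\hat\theta$ and gives the outer members more weight. The contraction depends on the horizon, since $s\sim\sqrt{2c}$ as $c\to\infty$.
\end{rem}

The proof also applies to the problem of \citet{WV}.

\begin{cor}\label{cap}
Let $\mathcal C_K(c)$ be the supremum of the mutual information between $a$ and $a+Z$, where $Z\sim\Nor(0,1)$ is independent of $a$, the input $a$ takes at most $K$ values, and $\E a^2\le c$. For fixed $c>0$ and $K\to\infty$, the gap $\frac12\log(1+c)-\mathcal C_K(c)$ has the exact order $\sqrt K\,\tau(c)^{2K}$.
\end{cor}

\begin{proof}
For an input law $\mu$, the gap equals $D(f_\mu\|f)+(c-\E a^2)/\{2(1+c)\}$. This is at least $\cH(\mu)$, so (\ref{Hlow}) in the appendix gives the lower bound.

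For the upper bound, let $\mu'$ be the rule (\ref{rule}) for $c'=c(1+1/K)$. By (\ref{Xup}), the $\chi^2$-divergence of $f_{\mu'}$ from $\phi_{1+c'}$ is $\mathrm O(\sqrt K\tau(c)^{2K})$. By the Cauchy--Schwarz inequality, the second moment of $\mu'$ is exponentially close to $c'$. It therefore exceeds $c$ for large $K$. Multiply the atoms by $\rho<1$ to obtain a law $\mu$ with second moment $c$. The random map $y\mapsto\rho y+\sqrt{1-\rho^2}Z$ sends $f_{\mu'}$ to $f_\mu$ and sends $\phi_{1+c'}$ to a centered normal density. Among centered normal densities, $f$ minimizes $D(f_\mu\|\cdot)$. Hence $D(f_\mu\|f)\le D(f_{\mu'}\|\phi_{1+c'})=\mathrm O(\sqrt K\tau(c)^{2K})$.
\end{proof}

Next, we consider several parameters. The function $\tau$ again describes the dependence on the two Fisher information matrices.

\begin{thm}\label{multi}
Fix $d$ and $G$, and let $\varepsilon\to0$. Then
\[
2^{-d}-\mathrm o(1)\le K_\varepsilon(G)\,\frac{d!\prod_{i=1}^d\log\{1/\tau(c_i)\}}{\log^d(1/\varepsilon)}\le1+\mathrm o(1).
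\]
\end{thm}

For long horizons, sharper bounds are available. Let $\mathsf v_d$ be the volume of the unit ball in $\RR^d$, and let $\Delta_d^{\mathrm{lat}}$ be the largest density of a lattice sphere packing. Call a continuous, even, integrable function $F:\RR^d\to\RR$ \emph{feasible} if its Fourier transform is nonnegative and integrable, $\int F>0$, and $F(\omega)\le0$ for $\|\omega\|\ge1$. The linear programming bound of \citet{CE} for the packing density is
\[
\Delta_d^{\mathrm{LP}}=\inf_{F\text{ feasible}}\Delta(F),\qquad \Delta(F)=\frac{\mathsf v_dF(0)}{2^d\int F}.
\]
For $d=1$, we have $\Delta_1^{\mathrm{LP}}=\Delta_1^{\mathrm{lat}}=1$. \citet{Via} proved that $\Delta_8^{\mathrm{LP}}=\Delta_8^{\mathrm{lat}}=\pi^4/384$, and \citet{CKMRV} proved that $\Delta_{24}^{\mathrm{LP}}=\Delta_{24}^{\mathrm{lat}}=\pi^{12}/12!$.

\begin{thm}\label{packing}
Fix $d$. Along every sequence with $\varepsilon\to0$ and $\min_ic_i\to\infty$,
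\[
\frac{1-\mathrm o(1)}{\Delta_d^{\mathrm{LP}}}\le K_\varepsilon(G)\,\frac{8^{d/2}\,d!}{|G|^{1/2}\log^d(1/\varepsilon)}\le\frac{1+\mathrm o(1)}{\Delta_d^{\mathrm{lat}}}.
\]
In particular, the middle expression tends to $1$, $384/\pi^4$, and $12!/\pi^{12}$ for $d=1$, $8$, and $24$, respectively.
\end{thm}

\begin{rem}
The lower bound assumes no structure of the ensemble. The upper bound places the members on the dual of a densest lattice, with a spacing that increases away from $\hat\theta$. Thus, in dimensions $8$ and $24$, asymptotically smallest ensembles are built from the $E_8$ and Leech lattices.

For a general model, $N$ tends to infinity first in all results of this section. For the regression in Theorem~\ref{reduction}(iii), no order of limits is involved.
\end{rem}

\section{Numerical illustration}

Table~\ref{tab} evaluates the formulas for one parameter at the ratios $c=M/N$ used in the curve fitting experiments of \citet{YK15}. The column $\tau(c)^{-2}$ gives the asymptotic geometric rate at which the optimal excess risk falls per member. The next column gives the corresponding rate in the upper bound of \citet{WV}. By Remark~\ref{MC}, the excess risk of posterior sampling falls no faster than $1/K$.

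\begin{table}[ht]
\caption{The plug-in gap, the two geometric rates, and the optimal contraction.}
\label{tab}
\centering
\begin{tabular}{r|rrrr}
\hline
$c$ & $\cE_1(c)$ & $\tau(c)^{-2}$ & $(1+1/c)^2$ & $s/c$\\
\hline
1 & 0.153 & 13.93 & 4.00 & 0.866\\
2 & 0.451 & 6.85 & 2.25 & 0.745\\
5 & 1.604 & 3.47 & 1.44 & 0.553\\
10 & 3.801 & 2.43 & 1.21 & 0.417\\
\hline
\end{tabular}
\end{table}

\section{Discussion and Conclusion}

We have shown that, under (A1) and (A2), no ensemble of fixed size attains the asymptotic risk of the Bayesian predictive distribution at all local parameters. We have found the exact order of the remaining gap for one parameter. For long horizons and small excess risk, we have found the exact asymptotic ensemble size for $1$, $8$, and $24$ parameters.

Some questions remain. For fixed $G$ and $d\ge2$, our bounds on $K_\varepsilon(G)$ differ by the factor $2^d$. For long horizons, they differ by $\Delta_d^{\mathrm{LP}}/\Delta_d^{\mathrm{lat}}$. We have not treated growing $d$, or local misspecification with Fisher information matrices that are not proportional.

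\appendix
\section{Appendix}

We first prove Theorem~\ref{reduction}. We then establish bounds for Hermite polynomials (Lemma~\ref{herm}), an orthogonal expansion of $f_\mu/f$ (Lemma~\ref{svd}), a lower bound for $\cH$ (Lemma~\ref{test}), and a passage from $\cH$ to $\cE_K$ (Lemma~\ref{net}). The theorems of Section 4 are proved last. Constants $C$ may change from line to line.

\begin{proof}[Proof of Theorem~\ref{reduction}]
Let $\bar\RR^d=\RR^d\cup\{\infty\}$ be the one-point compactification. Let $\mathcal A$ be the compact space of all $\mathbf a=(w_k,a_k)_{k\le K}$, where $w$ is a probability vector and $a_k\in\bar\RR^d$. Put $Q_{\mathbf a}=\sum_kw_k\Nor(a_k,I)$, with $\Nor(\infty,I)=\delta_\infty$. The map $\mathbf a\mapsto Q_{\mathbf a}$ is weakly continuous, and $D$ is jointly lower semicontinuous under weak convergence. Moving an atom from $\infty$ to $0$ does not increase the divergence of a normal law from $Q_{\mathbf a}$. Hence $\cE_K(G)=\min_{\mathcal A}D(\Nor(0,I+G)\|Q_{\mathbf a})$, the minimum is attained with finite atoms, and $\cE_K$ is lower semicontinuous in $G$.

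Consider first the normal experiment. We observe $X\sim\Nor(h,G)$, choose a possibly randomized $\mathbf a$, and incur the loss $\ell(h,\mathbf a)=D(\Nor(h,I)\|Q_{\mathbf a})$. Under the prior $\Nor(0,tG)$, the posterior is $\Nor(m,G_t)$ with $m=tX/(1+t)$ and $G_t=tG/(1+t)$. The posterior expected loss is
\[
\tfrac12\log|I+G_t|+D(\Nor(m,I+G_t)\|Q_{\mathbf a})\ge\tfrac12\log|I+G_t|+\cE_K(G_t).
\]
Letting $t\to\infty$, we obtain
\begin{equation}\label{normal}
\sup_h\E_h\ell(h,\mathbf a)\ge\tfrac12\log|I+G|+\cE_K(G).
\end{equation}
Conversely, let $Y\sim\Nor(h,I)$ be independent of $X$. Then $Y-X$ has density $f$, so
\begin{equation}\label{equiv}
\E_h\log\frac{\phi(Y-h)}{f_\mu(Y-X)}=\tfrac12\log|I+G|+D(f\|f_\mu).
\end{equation}
By sufficiency, the regression in (iii) reduces exactly to this experiment. This proves (iii).

For (i), encode $\hat q_N$ by $\mathbf a_N=(\hat w_k,\sqrt N(\hat\theta_k-\theta_0))_{k\le K}$, and denote its Kullback--Leibler loss by $\ell_N(h,\mathbf a_N)$. The loss does not increase when $y^{(M)}$ is replaced by $Y_N$. By (A2) and lower semicontinuity,
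\begin{equation}\label{lsc}
\liminf_N\ell_N(h,\mathbf a_N)\ge\ell(h,\mathbf a)
\end{equation}
for every deterministic sequence $\mathbf a_N\to\mathbf a$. Choose a subsequence along which $(X_N,\mathbf a_N)\Rightarrow(X,\mathbf a)$ under $\theta_0$. By (A1) and Le Cam's third lemma \citep[Theorem 6.6]{vdV}, the pair also converges under each $\theta_{N,h}$. The new limit law has the density $\exp(h^\top G^{-1}X-h^\top G^{-1}h/2)$ with respect to the old one. Thus $X\sim\Nor(h,G)$, and the conditional law of $\mathbf a$ given $X$ does not depend on $h$. Skorokhod's representation, (\ref{lsc}), and Fatou's lemma give $\liminf R(\theta_{N,h},\hat q_N)\ge\E_h\ell(h,\mathbf a)$ along the subsequence. Now (\ref{normal}) proves (i).

For (ii), the assumptions and contiguity show that $\log\{q(y^{(M)}|\theta_{N,h})/\hat q_N\}$ converges in law under $\theta_{N,h}$ to the logarithm in (\ref{equiv}). Its positive part is uniformly integrable by (A3), because $\hat q_N$ is at least a fixed multiple of one of its members. The probability that it is below $-t$ is at most $e^{-t}$ by Markov's inequality. Hence the expectations converge.
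\end{proof}

\begin{lem}\label{herm}
Let $0<t<1$, $n\ge0$, and $K\ge1$.
\begin{enumerate}
\item[(i)] For all real $x$,
$\displaystyle H_n(x)^2\le\frac{t^{-n}}{(1-t)\sqrt{n+1}}\exp\Bigl(\frac{tx^2}{1+t}\Bigr)$.
\item[(ii)] If $\gamma=\gamma_K$ or $\gamma=\Nor(0,1)$, then $\int|H_n(\sqrt2u)|\gamma(\dd u)\le C(n+1)^{1/4}$ with an absolute constant $C$.
\item[(iii)] Let $P$ be a real polynomial of degree at most $K$ with $\int P^2\phi=1$, and write $P(u)^2=\sum_{n\le2K}\alpha_nH_n(\sqrt2u)$. Then $|\alpha_n|\le C_t(n+1)^{1/4}K^{-1/2}t^{n/2-K}$, where $C_t$ depends only on $t$.
\end{enumerate}
\end{lem}

\begin{proof}
A Poisson probability at $n$ is at most $(n+1)^{-1/2}$. Hence, for complex $z$,
\begin{equation}\label{pois}
|z|^{2n}/n!\le t^{-n}(n+1)^{-1/2}e^{t|z|^2}.
\end{equation}
We also use the formula $H_n(x)=\E(x+iZ)^n/\sqrt{n!}$ with $Z\sim\Nor(0,1)$.

(i) Shifting the contour in this formula gives, for every real $a$,
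\[
H_n(x)=\frac1{\sqrt{2\pi\,n!}}\int(a+iv)^ne^{(a+iv-x)^2/2}\,\dd v .
\]
By (\ref{pois}), $|H_n(x)|\le t^{-n/2}(n+1)^{-1/4}(1-t)^{-1/2}e^{ta^2/2+(a-x)^2/2}$. Take $a=x/(1+t)$.

(ii) We first show that $\int H_n^2\,\dd\gamma_K\le2$. For $n<K$, the integral equals one. For $x\ge2\sqrt K$, the recurrence $\sqrt{j+1}H_{j+1}=xH_j-\sqrt jH_{j-1}$ gives $1=H_0(x)\le\cdots\le H_K(x)$. In particular, $|u_k|<2\sqrt K$ for all $k$. The Christoffel--Darboux formula, together with $H_n'=\sqrt nH_{n-1}$, gives
\[
B_n(x):=\sum_{j<n}H_j(x)^2=\bigl(\sqrt nH_{n-1}-xH_n/2\bigr)^2+(n-x^2/4)H_n^2 .
\]
Thus $H_n^2\le B_n/(n-x^2/4)$ for $n>x^2/4$. Since $B_{n+1}=B_n+H_n^2$, the right-hand side is nonincreasing in $n$. For $n\ge K$, the symmetry of the zeros now gives
\[
\int H_n^2\,\dd\gamma_K\le\sum_k\frac1{K-u_k^2/4}=\frac2{\sqrt K}\sum_k\frac1{2\sqrt K-u_k}=2\,\frac{H_{K-1}(2\sqrt K)}{H_K(2\sqrt K)}\le2 .
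\]
Put $\pi_j=2^{-n}\binom nj$. The addition formula reads $H_n(\sqrt2u)=\sum_j\sqrt{\pi_j}H_j(u)H_{n-j}(u)$. Hence the integral in (ii) is at most $2\sum_j\sqrt{\pi_j}$. The Cauchy--Schwarz inequality with the weights $1+(j-n/2)^2/(n+1)$ bounds this by $C(n+1)^{1/4}$.

(iii) Write $P=\sum_{j\le K}b_jH_j$, so that $\sum b_j^2=1$. Put $\tilde P(z)=\sum_jb_jz^j/\sqrt{j!}$ and
\[
\tilde Q(z)=\E\Bigl[\tilde P\Bigl(\frac{z+iZ}{\sqrt2}\Bigr)\tilde P\Bigl(\frac{z-iZ}{\sqrt2}\Bigr)\Bigr].
\]
For independent standard normal $Z_1$ and $Z_2$, we have $P(u)^2=\E[\tilde P(u+iZ_1)\tilde P(u+iZ_2)]$. Rotating $(Z_1,Z_2)$ by $\pi/4$ gives $P(u)^2=\E\tilde Q(\sqrt2u+iZ)$. Therefore $\tilde Q(z)=\sum_n\alpha_nz^n/\sqrt{n!}$. By the Cauchy--Schwarz inequality and (\ref{pois}),
\[
|\tilde P(z)|^2\le e^{t|z|^2}\sum_{j\le K}\frac{t^{-j}}{\sqrt{j+1}}\le C_tK^{-1/2}t^{-K}e^{t|z|^2}.
\]
The squared moduli of the two arguments in $\tilde Q$ sum to $|z|^2+Z^2$, and $\E e^{tZ^2/2}<\infty$. Hence $|\tilde Q(z)|\le C_tK^{-1/2}t^{-K}e^{t|z|^2/2}$. Cauchy's estimate on $|z|^2=n/t$ and Stirling's formula give the claim. For $n=0$, evaluate at $z=0$.
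\end{proof}

The next lemma explains the constants $\tau$ and $s$. For $d=1$, put $r=\sqrt{1+2c}$ and $\tau=\tau(c)$, let $s$ be as in (\ref{rule}), and define
\[
\kappa=\Bigl(\frac{2\sqrt r}{r+1}\Bigr)^{1/2}\le1,\qquad
T_n(y)=r^{1/4}H_n(\sqrt r\,v)\,e^{-(r-1)v^2/4},\qquad v=\frac{y}{\sqrt{1+c}} .
\]
Since $(r-1)/2=r\tau/(1+\tau)$, Lemma~\ref{herm}(i) gives
\begin{equation}\label{Tbound}
|T_n(y)|\le C_{c,t}\,\frac{t^{-n/2}}{(n+1)^{1/4}}\,e^{\lambda(t)v^2/2},\qquad
\lambda(t)=r\Bigl(\frac t{1+t}-\frac\tau{1+\tau}\Bigr).
\end{equation}
Note that $\lambda(\tau)=0$.

For general $d$, let $n$ be a multi-index, and let $T_n$, $H_n$, $\tau^n$, and $\kappa$ denote the products over the coordinates. Put $S=\mathrm{diag}(s_1,\ldots,s_d)$. For a measure $\gamma$, let $\mu[\gamma]$ be its image under $u\mapsto S^{1/2}u$, multiplied by $\phi_G/\phi_S$. Every finitely supported measure has this form. Moreover, $\mu[\Nor(0,I)]=\Nor(0,G)$, and (\ref{rule}) is the normalization of $\mu[\gamma_K]$.

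\begin{lem}\label{svd}
The functions $T_n$ form an orthonormal basis of $L^2(f)$. If $\gamma$ is finitely supported or equals $\Nor(0,I)$, then
\begin{equation}\label{coef}
\int T_nf_{\mu[\gamma]}=\kappa\,\tau^{n/2}\int H_n(\sqrt2u)\,\gamma(\dd u).
\end{equation}
Consequently, for finitely supported $\gamma$, we have in $L^2(f)$
\begin{equation}\label{expand}
\frac{f_{\mu[\gamma]}}f-1=\kappa\sum_n\tau^{n/2}e_nT_n,\qquad e_n=\int H_n(\sqrt2u)\{\gamma(\dd u)-\phi(u)\dd u\}.
\end{equation}
\end{lem}

\begin{proof}
It suffices to treat $d=1$. The substitution $x=\sqrt r\,v$ reduces the first claim to the same claim for the $H_n$.

Write $T_n(y)=r^{1/4}H_n(\alpha y)e^{-\beta y^2/2}$, where $\alpha^2=2r/(r^2+1)$ and $\beta=(r-1)/(r^2+1)$. From $c=(r^2-1)/2$, we obtain
\[
\frac{\alpha^2}{1+\beta}=1-\tau,\qquad\frac{\alpha^2}{(1+\beta)^2}=\frac{2\tau}s,\qquad\frac\beta{1+\beta}=\frac1s-\frac1c,\qquad\frac{\sqrt r}{1+\beta}=\frac{\kappa^2c}s .
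\]
Therefore
\begin{align*}
r^{1/4}\int e^{z\alpha y-z^2/2-\beta y^2/2}\phi(y-a)\,\dd y
&=\frac{r^{1/4}}{\sqrt{1+\beta}}\exp\Bigl\{\frac{(a+z\alpha)^2}{2(1+\beta)}-\frac{a^2+z^2}2\Bigr\}\\
&=\kappa\,\frac{\phi_s(a)}{\phi_c(a)}\exp\Bigl(\sqrt\tau z\sqrt{\frac2s}\,a-\frac{\tau z^2}2\Bigr).
\end{align*}
Compare the coefficients of $z^n$, using $e^{zx-z^2/2}=\sum_nH_n(x)z^n/\sqrt{n!}$. This gives
\[
\int T_n(y)\phi(y-a)\,\dd y=\kappa\,\tau^{n/2}H_n\bigl(\sqrt{2/s}\,a\bigr)\,\phi_s(a)/\phi_c(a).
\]
Integration over $a$ yields (\ref{coef}). For finitely supported $\gamma$, the ratio $f_{\mu[\gamma]}/f$ is bounded, and (\ref{expand}) follows.
\end{proof}

\begin{lem}\label{test}
Let $\gamma$ be finitely supported. Let $P$ be a real polynomial that vanishes on its support and satisfies $\int P^2\phi=1$, and write $P(u)^2=\sum_n\alpha_nH_n(\sqrt2u)$. Then $\cH(\mu[\gamma])\ge1/(CJ)$, where $C$ depends only on $G$ and
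\[
J=\sum_n\tau^{-n}\Bigl\{\alpha_n^2+|\alpha_n|\prod_i(n_i+1)^{-1/4}\Bigr\}.
\]
\end{lem}

\begin{proof}
Put $\mu=\mu[\gamma]$ and $T=\kappa^{-1}\sum_n\alpha_n\tau^{-n/2}T_n$. By (\ref{coef}), $\int Tf=1$ and $\int Tf_\mu=0$. By orthonormality, $\int T^2f\le CJ$. By (\ref{Tbound}) with $t=\tau$ in each coordinate, $\sup|T|\le CJ$. The identity
\[
f-f_\mu=2\sqrt f\bigl(\sqrt f-\sqrt{f_\mu}\bigr)-\bigl(\sqrt f-\sqrt{f_\mu}\bigr)^2
\]
now gives $1\le2\{CJ\cH(\mu)\}^{1/2}+CJ\cH(\mu)$. Thus $CJ\cH(\mu)\ge1/9$.
\end{proof}

Our constructions use measures that are not normalized. If $\mu$ has at most $K$ atoms and total mass $m>0$, then $\log m\le m-1$ gives
\begin{equation}\label{genKL}
\cE_K(G)\le D(f\|f_{\mu/m})\le\int(U-1-\log U)f,\qquad U=f_\mu/f .
\end{equation}

\begin{lem}\label{net}
Let $K_0=\lfloor5^d|I+G|^{1/2}\rfloor$. If a finite nonnegative measure $\mu$ has at most $K$ atoms and $\cH(\mu)\le\eta\le1/e$, then
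\[
\cE_{K+K_0}(G)\le C_d\,\eta\log^2(1/\eta),
\]
where $C_d$ depends only on $d$.
\end{lem}

\begin{proof}
Put $\sigma_i=\sqrt{1+c_i}$ and $v_i=y_i/\sigma_i$, so that $v$ is standard normal under $f$. The set $\{\sigma_i\tan(k/\sigma_i):k\in\mathbb Z,\ |k|<\pi\sigma_i/2\}$ has at most $5\sigma_i$ points. Rounding $\sigma_i\arctan v_i$ toward zero shows that one of them is within $1+v_i^2$ of $y_i$. The uniform distribution $\mu_0$ on the product of these sets therefore satisfies $\log(f/f_{\mu_0})\le C_d(1+\|v\|^4)$.

Apply (\ref{genKL}) to $\mu+\eta\mu_0$. By the triangle inequality, $\int(\sqrt U-1)^2f\le4\eta$. On $\{U\ge1/4\}$, we have $U-1-\log U\le C(\sqrt U-1)^2$. The set $\{U<1/4\}$ has probability at most $16\eta$ under $f$, and on this set
\[
U-1-\log U\le\log(1/\eta)+C_d(1+\|v\|^4).
\]
The inequality $\|v\|^4\le64\log^2(1/\eta)+\eta\|v\|^4e^{\|v\|^2/8}$ finishes the proof.
\end{proof}

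\begin{proof}[Proof of Theorem~\ref{one}]
First, we prove the lower bound. Let $\mu=\mu[\gamma]$ have at most $K$ atoms. There is a polynomial $P$ of degree at most $K$ that vanishes on the support of $\gamma$ and satisfies $\int P^2\phi=1$. Fix $t\in(\tau,1)$. By Lemma~\ref{herm}(iii), the quantity $J$ in Lemma~\ref{test} satisfies
\[
J\le\frac{C\tau^{-2K}}{\sqrt K}\sum_{n\le2K}\Bigl\{(\tau/t)^{2K-n}+(\tau/\sqrt t)^{2K-n}\Bigr\}\le\frac{C\tau^{-2K}}{\sqrt K}.
\]
Therefore
\begin{equation}\label{Hlow}
\cH(\mu)\ge C^{-1}\sqrt K\,\tau^{2K}.
\end{equation}
For a probability measure, $D(f\|f_\mu)\ge\cH(\mu)$, and the lower bound follows.

Next, we prove the upper bound. Take $\mu=\mu[\gamma_K]$ and $U=f_\mu/f$. In (\ref{expand}), we have $e_n=0$ for $n<2K$, and $|e_n|\le C(n+1)^{1/4}$ by Lemma~\ref{herm}(ii). Hence, with an absolute constant $C_0$,
\begin{equation}\label{Xup}
\cX(\mu)\le C_0\sum_{n\ge2K}\sqrt{n+1}\,\tau^n\le C\sqrt K\,\tau^{2K},
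\end{equation}
where $C$ is locally bounded in $c$. The mass $m$ of $\mu$ satisfies $|m-1|\le\cX(\mu)^{1/2}$, and $\cX(\mu/m)\le\cX(\mu)/m^2$. Thus the same order holds after normalization, as used in Corollary~\ref{cap}.

On $\{U\ge1/2\}$, we have $U-1-\log U\le(U-1)^2$. By (\ref{genKL}) and (\ref{Xup}), it remains to bound $\int_{\{U<1/2\}}f\log(1/U)$. For $t\in(\tau,1)$, (\ref{Tbound}) shows that the series (\ref{expand}) converges locally uniformly and that
\[
|U-1|\le C(\tau/t)^Ke^{\lambda(t)v^2/2}.
\]
Hence $U<1/2$ implies $v^2/2\ge K\log(t/\tau)/\lambda(t)-C$. Since $r=(1+\tau)/(1-\tau)$,
\[
\lim_{t\downarrow\tau}\frac{\log(t/\tau)}{\lambda(t)}=\frac{(1+\tau)^2}{r\tau}=\frac1\tau-\tau>2\log\frac1\tau .
\]
We can therefore fix $t$ and $\delta>0$ such that $U<1/2$ implies $v^2/2\ge(2+\delta)K\log(1/\tau)-C$.

The second moment of $\gamma_K$ is at most one, and $\phi_c/\phi_s\ge\sqrt{s/c}$. Thus $\mu$ gives mass at least $\frac34\sqrt{s/c}$ to $[-2\sqrt s,2\sqrt s]$. It follows that $\log(1/U)\le C(1+v^2)$ uniformly in $K$. As $v$ is standard normal under $f$, the remaining integral is $\mathrm O(K\tau^{(2+\delta)K})=\mathrm O(\tau^{2K})$.
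\end{proof}

\begin{proof}[Proof of Theorem~\ref{multi}]
Let $\Lambda(L)$ be the set of multi-indices $n$ with $\tau^n\ge e^{-L}$. Counting lattice points in a simplex gives
\begin{equation}\label{count}
\#\Lambda(L)\sim\frac{L^d}{d!\prod_i\log\{1/\tau(c_i)\}}\qquad(L\to\infty).
\end{equation}
The set $\Lambda(L)$ is closed under decreasing a coordinate. Hence the monomials $u^n$ and the polynomials $H_n(\sqrt2u)$, with $n\in\Lambda(L)$, span the same space $\Pi(L)$.

Suppose that $\gamma$ has at most $K<\#\Lambda(L/2)$ atoms. Then some $P\in\Pi(L/2)$ with $\int P^2\phi=1$ vanishes on them, and $P^2\in\Pi(L)$. Cram\'er's inequality states that $|H_n(x)|\le Ce^{x^2/4}$ in one dimension, with $C$ independent of $n$ and $x$. It gives
\[
|\alpha_n|=\Bigl|\int P(u)^2H_n(\sqrt2u)\phi_{I/2}(u)\,\dd u\Bigr|\le C\int P^2\phi=C .
\]
By Lemma~\ref{test}, $\cE_K(G)\ge e^{-L}/\{C\#\Lambda(L)\}$. Take $L=(1-\delta)\log(1/\varepsilon)$ with $0<\delta<1$. For small $\varepsilon$, we obtain $K_\varepsilon(G)\ge\#\Lambda(L/2)$. Together with (\ref{count}), this proves the lower bound.

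For the upper bound, put $W(u)=\sum_{n\notin\Lambda(L)}\tau^{n/2}|H_n(\sqrt2u)|$, which is finite by Cram\'er's inequality. By Lemma~\ref{herm}(ii), for every $\delta\in(0,1)$,
\[
\int W\phi\le Ce^{-(1-\delta)L/2}\sum_n\tau^{\delta n/2}\prod_i(n_i+1)^{1/4}.
\]
Thus $\int W\phi\le e^{-L/2+\mathrm o(L)}$. The Richter--Tchakaloff theorem states that the integrals of any $m$ integrable real functions under a nonnegative measure are reproduced by a nonnegative measure with at most $m$ atoms; see \citet{BT}. Apply it to $\Nor(0,I)$, a basis of $\Pi(L)$, and $W$. We obtain a measure $\gamma$ with at most $\#\Lambda(L)+1$ atoms for which $e_n=0$ on $\Lambda(L)$. By (\ref{expand}),
\[
\cX(\mu[\gamma])^{1/2}\le\sum_{n\notin\Lambda(L)}\tau^{n/2}|e_n|\le\int W\dd\gamma+\int W\phi\le e^{-L/2+\mathrm o(L)} .
\]
Take $L=(1+\delta)\log(1/\varepsilon)$. By Lemma~\ref{net}, $K_\varepsilon(G)\le\#\Lambda(L)+1+K_0$ for small $\varepsilon$. Since $\delta$ is arbitrary, (\ref{count}) proves the upper bound.
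\end{proof}

\begin{proof}[Proof of Theorem~\ref{packing}]
Put $L=\log(1/\varepsilon)$ and $V=G(I+G)^{-1}$. Along the sequence, $L\to\infty$, $V\to I$, and the eigenvalues of $V$ are less than one. Write $\mu=\phi_G\cdot\nu$ and $\Psi=\nu*\phi_V$. Bayes' formula $\phi_G(a)\phi(y-a)=f(y)\phi_V(a-Vy)$ gives $f_\mu(y)/f(y)=\Psi(Vy)$. Under $f$, the vector $Vy$ has covariance $G-V$. Hence
\begin{equation}\label{local}
\cH(\mu)=\int\bigl(\sqrt\Psi-1\bigr)^2\phi_{G-V}.
\end{equation}
We shall also use the identity
\begin{equation}\label{vol}
\frac{(2L)^{d/2}}{(4\pi)^d}\int_{\|x\|\le1}\mathsf v_d\{L(1-\|x\|^2)\}^{d/2}\,\dd x=\frac{2^{d/2}L^d\,\mathsf v_{2d}}{(4\pi)^d}=\frac{L^d}{8^{d/2}d!}.
\end{equation}
Fix an integer $b\ge3$ and put $\psi=\phi_{bI}$. Constants may depend on $b$ and $d$. We let $b\to\infty$ at the end of each part.

\medskip
\noindent\emph{Lower bound.}
Let $\mu$ be a probability measure with $K$ atoms $a_k$ and $D(f\|f_\mu)\le e^{-L}$, and write $\nu=\sum_k\nu_k\delta_{a_k}$. Put
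\[
\eta(\xi)=\int\psi(z-\xi)\bigl(\sqrt{\Psi(z)}-1\bigr)^2\dd z,\qquad\Sigma=G-V-bI .
\]
The matrix $\Sigma$ is eventually positive definite, and $|\Sigma|/|G|\to1$. By (\ref{local}), $\int\eta\,\phi_\Sigma\le e^{-L}$. In the coordinates $\xi=\sqrt{2L}\,\Sigma^{1/2}x$, this reads
\[
\int\eta(\xi)\,e^{L(1-\|x\|^2)}\,\dd x\le(\pi/L)^{d/2}.
\]
Call $x$ \emph{good} if $\|x\|\le1-1/b$ and $\eta(\xi)\le e^{-L(1-\|x\|^2)}$. The points of this ball that are not good have Lebesgue measure $\mathrm o(1)$. All estimates below are uniform over good $x$.

First, we show that $\nu$ resembles the Lebesgue measure near $\xi$ at low frequencies. Put $\psi_k=\psi(a_k-\xi)$ and
\[
m(\omega)=\sum_k\nu_k\psi_ke^{i\omega^\top(a_k-\xi)},\qquad\Omega^2=(1-2/b)L(1-\|x\|^2).
\]
The convolution formula for normal densities, continued to complex means, gives
\[
\psi(a-\xi)e^{i\omega^\top(a-\xi)}=\int\phi_V(z-a)A_\omega(z)\,\dd z,\qquad
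A_\omega(z)=e^{-b\|\omega\|^2/2}\phi_{bI-V}(z-\xi-ib\omega).
\]
Thus $m(\omega)=\int A_\omega\Psi$, while $\int A_\omega=e^{-b\|\omega\|^2/2}$. The eigenvalues of $bI-V$ lie between $b-1$ and $b$, so
\[
|A_\omega(z)|\le C\psi(z-\xi)\exp\Bigl\{\frac{b\|\omega\|^2}{2(b-1)}\Bigr\}.
\]
Also $\int\psi(z-\xi)|\Psi(z)-1|\dd z\le2\eta(\xi)^{1/2}+\eta(\xi)$. For $\|\omega\|\le\Omega$, we conclude that
\begin{equation}\label{freq}
\bigl|m(\omega)-e^{-b\|\omega\|^2/2}\bigr|\le C\exp\Bigl\{-\frac{L(1-\|x\|^2)}{2(b-1)}\Bigr\}\le Ce^{-L/(2b^2)} .
\end{equation}
We have $\Omega\to\infty$, $\Omega^2\le L$, and $|m|\le m(0)=1+\mathrm o(1)$. Fourier inversion and (\ref{freq}) therefore give
\begin{align}
\sum_k\nu_k\psi_k^2&=(2\pi)^{-d}\int m(\omega)e^{-b\|\omega\|^2/2}\dd\omega=\int\psi^2+\mathrm o(1),\label{mass}\\
\int_{\|\omega\|\le\Omega}|m|^2&=(2\pi)^d\int\psi^2+\mathrm o(1).\label{energy}
\end{align}

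Next, we count the atoms near $\xi$. Fix a feasible $F$. Its Fourier transform is nonnegative, so $F\le F(0)$. For the same reason, all off-diagonal terms are nonnegative when we expand $|m|^2$ in the integral below. Since $F\le0$ outside the unit ball,
\[
\Omega^d\Bigl(\int F\Bigr)\sum_k\nu_k^2\psi_k^2\le\int F(\omega/\Omega)|m(\omega)|^2\dd\omega\le F(0)\int_{\|\omega\|\le\Omega}|m|^2 .
\]
Combine this with (\ref{mass}), (\ref{energy}), and $(\sum_k\nu_k\psi_k^2)^2\le(\sum_k\nu_k^2\psi_k^2)(\sum_k\psi_k^2)$. We obtain
\[
\sum_k\psi(a_k-\xi)^2\ge\{1-\mathrm o(1)\}\,\frac{\mathsf v_d\,\Omega^d}{(4\pi)^d\Delta(F)}\int\psi^2 .
\]
The integral of the left-hand side over all $\xi$ is $K\int\psi^2$. Integrate the right-hand side over the good points, with $\dd\xi=(2L)^{d/2}|\Sigma|^{1/2}\dd x$. Pass to the limit along the sequence, let $b\to\infty$, and take the infimum over $F$. By (\ref{vol}), this gives the lower bound.

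\medskip
\noindent\emph{Upper bound.}
Put $\delta=1/b$, and now use the coordinates $\xi=\sqrt{2L}\,(G+bI)^{1/2}x$. For $j=0,\ldots,b$, define
\[
\mathcal S_j=\{\xi:j\delta\le\|x\|<(j+1)\delta\},\qquad\Omega_j^2=\frac{(1+\delta)^2-(j\delta)^2}{1-\delta}\,L .
\]
Let $\Gamma_j^*$ be a fixed densest lattice, scaled to have minimal distance $\Omega_j$. Let $\Gamma_j=\{a:a^\top\omega\in2\pi\mathbb Z\text{ for all }\omega\in\Gamma_j^*\}$. The number of points of $\Gamma_j$ per unit volume is
\[
\varrho_j=\frac{\mathsf v_d\,\Omega_j^d}{(4\pi)^d\Delta_d^{\mathrm{lat}}}.
\]
If all eigenvalues of $V'$ are at least $1-\delta$, then Poisson summation gives, for every $z\in\RR^d$,
\begin{equation}\label{PS}
\Bigl|\varrho_j^{-1}\sum_{a\in\Gamma_j}\phi_{V'}(a-z)-1\Bigr|\le\epsilon_j:=\sum_{\omega\in\Gamma_j^*\setminus\{0\}}e^{-(1-\delta)\|\omega\|^2/2}\le Ce^{-(1-\delta)\Omega_j^2/2}.
\end{equation}
Define
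\[
\nu=\sum_{j=0}^b\varrho_j^{-1}\sum_{a\in\Gamma_j}\Bigl\{\int_{\mathcal S_j}\psi(a-\xi)\,\dd\xi\Bigr\}\delta_a,\qquad\mu=\phi_G\cdot\nu .
\]
As a function of $a$, the product $\psi(a-\xi)\phi_V(z-a)$ is $\phi_{bI+V}(z-\xi)$ times a normal density with covariance $(V^{-1}+\delta I)^{-1}$. This covariance tends to $(1+\delta)^{-1}I$, so (\ref{PS}) eventually applies to it. Let $\epsilon(\xi)$ equal $\epsilon_j$ on $\mathcal S_j$ and equal one outside these shells. Then
\[
|\Psi(z)-1|\le\int\phi_{bI+V}(z-\xi)\,\epsilon(\xi)\,\dd\xi .
\]
Under $\phi_{G+bI}$, the event $\|x\|\ge t$ has probability $e^{-t^2L+\mathrm o(L)}$ for fixed $t\ge0$. By (\ref{local}) and Jensen's inequality,
\begin{equation}\label{Hup}
\cH(\mu)\le\int(\Psi-1)^2\phi_{G-V}\le\int\epsilon^2\phi_{G+bI}\le e^{-(1+\delta)^2L+\mathrm o(L)}.
\end{equation}

We now make the support finite. From the $j$-th term of $\nu$, delete the atoms whose distance from $\mathcal S_j$ exceeds $\sqrt{12bL}$. For such an atom $a$ and $\xi\in\mathcal S_j$, we have $\psi(a-\xi)\le2^{d/2}e^{-3L}\phi_{2bI}(a-\xi)$. By (\ref{PS}), the deleted mass of $\mu$ is at most
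\[
Ce^{-3L}\phi_G(0)\sum_j\mathrm{vol}(\mathcal S_j)\le CL^{d/2}e^{-3L}.
\]
Deleting a mass $t$ changes $\cH^{1/2}$ by at most $\sqrt t$. Hence the final bound in (\ref{Hup}) remains valid for the truncated measure.

In the coordinates $x$, the distance $\sqrt{12bL}$ and the diameter of a fundamental cell of $\Gamma_j$ are both $\mathrm O((\min_ic_i)^{-1/2})=\mathrm o(1)$. The number of remaining atoms is therefore at most
\[
\{1+\mathrm o(1)\}\sum_{j=0}^b\varrho_j\,\mathrm{vol}(\mathcal S_j).
\]
By Lemma~\ref{net}, adding $K_0=\mathrm o(|G|^{1/2}L^d)$ atoms eventually makes the excess risk at most $e^{-L}$. Finally, $\dd\xi=(2L)^{d/2}|G+bI|^{1/2}\dd x$ and $|G+bI|/|G|\to1$. Divide the last sum by $|G|^{1/2}L^d$, pass to the limit along the sequence, and let $b\to\infty$. By (\ref{vol}), the resulting Riemann sums converge to $1/(8^{d/2}d!\,\Delta_d^{\mathrm{lat}})$. This proves the upper bound.
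\end{proof}

\end{document}
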